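# Query-Optimal Exact Learning of Road Networks with Local Overpasses and Other Coarsely Minor-Free Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afshar, Goodrich and Ozel learn a graph from $O(d_{\max}^2 n\log n)$ expected distance queries, where $d_{\max}$ is a cluster degree for which they have no useful theoretical bound. We give a deterministic algorithm that uses $O(n\log n)$ queries on every connected, unweighted, bounded-degree graph that is quasi-isometric, with constant parameters, to a graph excluding a fixed minor. This is optimal, even among randomized algorithms. Such graphs can contain arbitrarily large clique minors. They include bounded-degree disk graphs and string graphs. They also include bounded-degree road networks with any number of overpasses, provided that segments which cross are a bounded number of hops apart. The hidden constant depends on the degree, the excluded minor and the quasi-isometry parameters, and we count only queries, not running time. We also show that $d_{\max}$ can be $\Omega(\sqrt{n/\log n})$ on trees of maximum degree three.

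**Keywords and phrases** Road Networks, Exact Learning, Graph Reconstruction, Coarse Graph Theory

## 1 Introduction

In the *exact learning* problem considered here, an algorithm receives the $n$ vertices of a hidden graph $G=(V,E)$ that is connected, undirected and unweighted. It may ask an oracle for the distance between any two vertices, and it must output $E$. Its *query complexity* is the number of questions it asks. Without a bound on the maximum degree $\Delta$, the problem requires $\Omega(n^2)$ queries [14], so our interest is in graphs of bounded degree.

Road networks are a natural source of such graphs. Afshar, Goodrich and Ozel [2] gave a randomized incremental algorithm for them, with expected query complexity $O(d_{\max}^2n\log n)$. Here $d_{\max}$ is the largest number of cells that ever overlap a single cell of their Voronoi cover. Their measurements suggest that $d_{\max}=O(\log n)$ on real networks, which would give $O(n\log^3 n)$ queries. They ask for a theoretical guarantee, possibly under further assumptions about the input.

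A suitable assumption has to allow overpasses, since road networks are not planar [11]. Excluding a fixed minor is also too restrictive: a grid with two crossing diagonals in each square already contains arbitrarily large clique minors. We instead assume that overpasses are *local*, meaning that one can travel between two crossing segments in a bounded number of hops. Such a network need not exclude any minor, but at large scales its distances resemble those of a planar graph. We show that this resemblance suffices for an optimal query bound.

### 1.1 Related Prior Results

For general bounded-degree graphs, Kannan, Mathieu and Zhou [14] gave an algorithm with $O(n^{3/2}\operatorname{polylog} n)$ expected queries. Buraczewski and Gawrychowski [6] recently reduced this to $n^{4/3+o(1)}$. We know of no better published worst-case bound for bounded-degree disk graphs, string graphs, or networks with local overpasses. Bastide and Groenland [4] proved that every randomized algorithm needs $\Omega(n\log n)$ expected queries on trees of maximum degree three.

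Quasilinear bounds are known for bounded-degree outerplanar graphs [14], random regular graphs [18], and graphs of bounded bandwidth [12]. The results closest to ours concern tree-like graphs of bounded degree. Bastide and Groenland obtained $O(n\log n)$ queries for graphs without long induced cycles [4], and a quasilinear bound for graphs of bounded treelength [5]. Kaudan and Nayyeri [15] improved the latter to $O(n\log n)$. Bounded treelength is the case of our theorem in which the minor-free graph is a tree.

We use several ideas from earlier work.

- Learning one breadth-first layer at a time, with a binary search for each parent, comes from [4]. See [10] for binary search in general graphs.
- Treating the certification of non-edges as a set cover problem comes from [14].
- Separators made of shortest paths originate in [17, 20, 1]. Our treatment of vortices and apices adapts arguments from [9, 8].
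- Extracting a minor from shortest paths that do not cross is a technique of [7]. The configuration in Lemma 7 is a variant of a fat minor [13].
- Lemmas 9 and 10 follow the pattern of Alon and Kleitman [3], in which duality is followed by the construction of a weak net.

### 1.2 Our Contributions

We describe our graphs by *$(h,c)$-maps*, which are defined in Section 2. Informally, such a map represents the vertices of $G$ by connected regions of a $K_h$-minor-free graph. Adjacent vertices have overlapping regions, and vertices with overlapping regions are at most $c$ hops apart.

Our main result, Theorem 2, is a deterministic algorithm that learns every connected graph with an $(h,c)$-map using at most
$$C_h\,\Delta^{O(ch)}\,n\log n$$
queries, where $C_h$ depends only on $h$. The algorithm is not given the map. For fixed $h$, $c$ and $\Delta\ge3$, this removes the factor $d_{\max}^2$ from the bound of [2], removes the randomization, and matches the lower bound of [4].

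The main idea is to query only along paths that lead almost straight away from a fixed root. The length of such a path depends on the unexplored part of the graph only near its endpoint. Each vertex therefore needs only a constant number of corrections before these lengths can be predicted exactly. We then prove that $O(\log n)$ queries of this kind per vertex, on average, rule out all missing edges.

Section 2 gives definitions, Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 lists graph classes to which the analysis applies. Section 6 compares our bound with the cluster degree bound, and Section 7 concludes.

## 2 Preliminaries

Throughout, $G=(V,E)$ is connected, undirected and unweighted, with $n\ge2$ vertices and maximum degree at most $\Delta$, where $\Delta\ge2$. We write $\delta$ for distance in $G$ and $\delta_H$ for distance in a graph $H$. A ball of radius $t$ in $G$ has at most $\Delta^{t+1}$ vertices. A vertex set is *connected* if it induces a connected subgraph.

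Let $h\ge3$ and $c\ge1$ be integers. An **$(h,c)$-map** of $G$ consists of a finite $K_h$-minor-free graph $M$ and a nonempty connected *region* $R_v\subseteq V(M)$ for each $v\in V$, such that

- if $uv\in E$, then $R_u\cap R_v\neq\emptyset$; and
- if $R_u\cap R_v\ne\emptyset$, then $\delta(u,v)\le c$.

The case $c=1$ gives the region intersection graphs studied by Lee [16]. For $X\subseteq V$, let $R(X)=\bigcup_{v\in X}R_v$, and let $X^+$ be the set of vertices within distance $c$ of $X$. If $X$ is connected, then so is $R(X)$. If $\delta(X,Y)>c$, then $R(X)$ and $R(Y)$ are disjoint.

Fix a root $s\in V$. The *depth* of $v$ is $\ell(v)=\delta(s,v)$, and $L_r$ is the set of vertices of depth $r$. A *root path* is a shortest path that starts at $s$.

We charge a step of a walk $0$, $1$ or $2$ according to whether it increases, preserves or decreases the depth. The *slack* of the walk is its total charge. The least slack of a walk from $x$ to $y$ is
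$$\sigma(x,y)=\delta(x,y)+\ell(x)-\ell(y).$$
We define $\sigma_H$ in the same way for a subgraph $H$, keeping the depths of $G$. Slack satisfies the triangle inequality, and $0\le\sigma\le2\delta$. Between vertices of equal depth, $\sigma=\delta$. Once the depths are known, one query determines $\sigma(x,y)$.

## 3 Algorithm

The algorithm has one integer parameter, $K\ge1$, and works in phases. At the start of phase $r$, it knows the graph $H$ on $L_0\cup\dots\cup L_r$ formed by all edges with an endpoint of depth less than $r$. We call the vertices of $L_r$ *terminals*. The phase first finds all pairs of terminals at distance at most two. It then finds one parent of each vertex in the next layer and looks for the other parents nearby.

**Algorithm 1** RECONSTRUCT$(V,K)$

```
1: choose s, query δ(s,v) for all v, and set E' ← ∅
2: for r = 0, 1, ... while L_r ≠ ∅ do
3:     H ← (L_0 ∪ ... ∪ L_r, E')
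4:     N ← CLOSE-PAIRS()
5:     query the pairs in N and add those at distance 1 to E'
6:     for v ∈ L_{r+1} do
7:         w ← LOCATE(s,v) and add wv to E'
8:         for each {u,w} ∈ N, add uv to E' if δ(u,v) = 1
9: return E'
```

The subroutine LOCATE$(x,v)$ takes a vertex $x\in V(H)$ and a vertex $v$ of depth at least $r$. Call $y\in V(H)$ *good* if $\delta_H(x,y)+\delta(y,v)=\delta(x,v)$. After querying $\delta(x,v)$, we can decide whether $y$ is good with one more query. The subroutine returns a good terminal.

To describe it, direct an edge of $H$ from $y$ to $y'$ whenever $\delta_H(x,y')=\delta_H(x,y)+1$. Let $D(y)$ be the set of terminals reachable from $y$ along directed edges, including $y$ if it is a terminal.

**Algorithm 2** LOCATE$(x,v)$

```
1: y ← x, C ← L_r
2: loop
3:     among the vertices z reachable from y with |D(z) ∩ C| > |C|/2,
           choose one that maximizes δ_H(x,z)
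4:     if z is not good then C ← C \ D(z)
5:     else if z is a terminal then return z
6:     else y ← a good out-neighbor of z, and C ← C ∩ D(y)
```

The subroutine CLOSE-PAIRS keeps, for each terminal $v$, a list $\Lambda(v)$ of terminals whose distances to $v$ are known. The list always contains $v$. For $x\in V(H)$, it gives the *estimate*
$$\hat\sigma(x,v)=\min_{w\in\Lambda(v)}\bigl(\sigma_H(x,w)+\delta(w,v)\bigr).$$
Estimates cost no queries, and they never increase as the lists grow. They satisfy
$$\sigma(x,v)\le\hat\sigma(x,v)\le\sigma_H(x,y)+\hat\sigma(y,v).\tag{1}$$

A pair $\{u,v\}$ of distinct terminals is *open* if $\hat\sigma(u,v)\ge3$ and $\hat\sigma(v,u)\ge3$. A *test* is a query $(x,v)$ with $x\in V(H)$ and $v\in L_r$. It *covers* $\{u,v\}$ if
$$\hat\sigma(x,u)\le K\qquad\text{and}\qquad\hat\sigma(x,v)\ge\hat\sigma(x,u)+3.$$
In particular, every open pair $\{u,v\}$ is covered by the test $(u,v)$. A test $(x,v)$ *fires* if its answer shows that $\sigma(x,v)<\hat\sigma(x,v)$ and $\sigma(x,v)\le K+2$.

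**Algorithm 3** CLOSE-PAIRS$()$

```
1: Λ(v) ← {v} for each terminal v, and P ← the set of open pairs
2: while P ≠ ∅ do
3:     compute a smallest set of tests covering all pairs in P, and query it
4:     delete from P every pair covered by one of these tests that did not fire
5:     for each v for which some test (x,v) fired do
6:         choose one such x, and add LOCATE(x,v) to Λ(v)
7:     delete from P every pair that is no longer open
8: return all pairs of distinct terminals that are not open
```

## 4 Correctness and Analysis

▶ **Theorem 1.** *For every connected, undirected, unweighted graph $G$ and every $K\ge1$,* RECONSTRUCT$(V,K)$ *terminates and returns $E$.*

**Proof.** Assume inductively that $H$ is correct at the start of phase $r$.

Consider LOCATE first. The vertex $x$ is good. By the triangle inequality, every in-neighbor of a good vertex is good. If a good vertex $y$ is not a terminal, then all its edges lie in $H$, and the next vertex on a shortest path from $y$ to $v$ is a good out-neighbor. Hence $D(y)$ contains a good terminal exactly when $y$ is good.

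The loop therefore maintains that $y$ is good, that $C\subseteq D(y)$, and that $C$ contains every good terminal of $D(y)$. In particular, $C\neq\emptyset$, and $y$ itself is eligible in line 3. By the choice of $z$, every iteration that does not return discards at least half of $C$. So LOCATE returns a good terminal after $O(\Delta\log n)$ queries.

Next consider CLOSE-PAIRS. Suppose that $\delta(u,v)\le2$ and that $(x,v)$ covers $\{u,v\}$. Then $\sigma(x,v)\le\hat\sigma(x,u)+2$, so the test fires. Such a pair can thus leave $P$ only by ceasing to be open. Conversely, a pair that is not open has distance at most two, by (1).

If $(x,v)$ fires, the terminal $w$ returned in line 6 satisfies
$$\sigma_H(x,w)+\delta(w,v)=\sigma(x,v)<\hat\sigma(x,v).$$
Thus $w$ is new to $\Lambda(v)$, and $\delta(w,v)\le K+2$. Each list consequently has at most $\Delta^{K+3}$ entries. Whenever a pair survives an iteration, the list of one of its two members grows. So the loop ends within $2\Delta^{K+3}$ iterations, and the subroutine returns exactly the pairs of terminals at distance at most two.

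Line 5 of Algorithm 1 now finds all edges inside $L_r$. For $v\in L_{r+1}$, LOCATE$(s,v)$ returns a neighbor $w\in L_r$ of $v$. Every other neighbor of $v$ in $L_r$ is within distance two of $w$ and is found in line 8. This completes the induction. ◀

▶ **Theorem 2.** *Let $G$ be a connected, undirected, unweighted graph of maximum degree at most $\Delta$ that has an $(h,c)$-map. With $K=14ch$,* RECONSTRUCT$(V,K)$ *issues at most $C_h\Delta^{O(ch)}n\log n$ queries, where $C_h$ depends only on $h$.*

For the rest of this section, fix such a map and put
$$\kappa=14c,\qquad K=h\kappa,\qquad b=\Delta^{9K+1}.$$
Every ball of radius at most $9K$ has at most $b$ vertices. The value of $C_h$ may change between occurrences. The theorem rests on the following lemma, which we prove in Sections 4.1–4.4.

▶ **Lemma 3.** *At any point in phase $r$, all open pairs can be covered by $C_h\Delta^{O(ch)}|L_r|\log n$ tests.*

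**Proof of Theorem 2.** Phase $r$ runs at most $2\Delta^{K+3}$ iterations of CLOSE-PAIRS. Each iteration makes at most the number of tests in Lemma 3 and calls LOCATE at most $|L_r|$ times. The rest of the phase uses $O\bigl((\Delta^2+\Delta\log n)(|L_r|+|L_{r+1}|)\bigr)$ queries. Summing over $r$ and adding the initial $n-1$ queries gives the bound. ◀

### 4.1 Separators Made of Root Paths

The images of different root paths in $M$ may cross repeatedly, so they need not form a tree. We therefore need a version of the fundamental cycle argument for arbitrary systems of paths.

Two vertex sets *touch* if they intersect or are joined by an edge. A *bramble* is a family of nonempty connected sets that pairwise touch.

▶ **Lemma 4.** *Let $\Sigma$ be a connected graph of Euler genus $\gamma$, let $o$ be a vertex, and let $Q_z$ be a path from $z$ to $o$ for each vertex $z$. For every bramble in $\Sigma$, the union of at most $2\gamma+3$ of these paths meets all members of the bramble.*

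**Proof.** We may assume that $\Sigma$ is simple and has at least three vertices. Embed it cellularly in a surface of Euler genus $\gamma$, and triangulate the faces, allowing loops and parallel edges. We add sets of edges, and sets of faces, modulo two. Write $\partial F$ for the boundary of a set $F$ of faces.

For an edge $e=zz'$, let $Z_e=e+Q_z+Q_{z'}$. These elements span the cycle space, since every cycle is the sum of $Z_e$ over its edges. By Euler's formula, the boundaries form a subspace of codimension $\gamma$. Choose $e_1,\dots,e_\gamma$ so that the $Z_{e_i}$ form a basis of the quotient. Let $Q$ be the union of the paths from the endpoints of these edges.

For each $e$, there is a unique combination $Z'_e$ of the $Z_{e_i}$ such that $Z_e+Z'_e=\partial F_e$ for some set $F_e$ of faces. The set $F_e$ is determined up to complementation.

Suppose that the lemma fails. For $e=zz'$, some member of the bramble then avoids $Q\cup Q_z\cup Q_{z'}$, which contains all endpoints of edges in $\partial F_e$. That member is connected, so its incident faces are all inside $F_e$ or all outside. Any two such members touch, so they lie on the same side. Choose $F_e$ so that they lie outside.

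Let a face $f$ have sides $e,e',e''$. Then $Z_e+Z_{e'}+Z_{e''}=\partial f$. It follows that $Z'_e+Z'_{e'}+Z'_{e''}$ is a boundary, and is therefore zero. Hence $F_e+F_{e'}+F_{e''}$ is either $\{f\}$ or its complement. Some member of the bramble avoids $Q$ and the paths from the corners of $f$. A face incident with that member differs from $f$ and lies outside all three sets. Thus
$$F_e+F_{e'}+F_{e''}=\{f\}.$$
Sum this equation over all faces. Each edge occurs twice on the left, so the left side is empty. The right side is the set of all faces, a contradiction. ◀

We use the structure theorem of Robertson and Seymour [19], in the form given in [9, Section 5]. The *torso* of a bag in a tree decomposition is the subgraph induced by the bag, with its intersection with each adjacent bag made into a clique. The theorem states that for each $h$ there is a $k$ such that every $K_h$-minor-free graph has a tree decomposition in which each torso $\Gamma$ has the following form.

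- There is a set $A$ of at most $k$ *apices* with $\Gamma-A=\Gamma_0\cup\Gamma_1\cup\dots\cup\Gamma_p$, where $p\le k$.
- The graph $\Gamma_0$ is embedded in a surface of Euler genus at most $k$. The surface contains $p$ disjoint closed discs whose interiors avoid $\Gamma_0$ and whose boundaries meet it only in vertices.
- The *vortices* $\Gamma_1,\dots,\Gamma_p$ are pairwise vertex-disjoint. The vertices that $\Gamma_i$ shares with $\Gamma_0$ are the *boundary vertices* $x_1,\dots,x_m$, in their order around the $i$th disc.
- The vortex $\Gamma_i$ has a path decomposition $B_1,\dots,B_m$ with $x_j\in B_j$ and $|B_j|\le k+1$.

Cliques in such torsos have size bounded in terms of $k$ [9]. By enlarging $k$, we may assume that they have at most $k$ vertices.

▶ **Lemma 5.** *There is a number $g\le C_h\Delta^{c+2}$ such that the following hold for every probability measure $\nu$ on $V$.*

*(a) For some union $S$ of at most $g$ root paths, every component of $G-S^+$ has measure at most $1/2$.*

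*(b) For every $0<\varepsilon\le1$, there is a union $S$ of at most $4g/\varepsilon$ root paths such that every component of $G-S^+$ has measure less than $\varepsilon$.*

**Proof.** Delete the vertices of $M$ that lie in no region. Each remaining vertex then lies in the image of some root path.

For (a), consider the sets $R(X)$, where $X\subseteq V$ is connected and $\nu(X)>1/2$. It suffices to make $R(S)$ meet all of them, because every such $X$ then meets $S^+$.

*Passing to a torso.* These sets are connected and pairwise intersecting. By the Helly property of subtrees, some bag $W$ of the decomposition of $M$ meets them all. Let $\Gamma$ be its torso. The neighborhood of each component of $M-W$ is a clique of $\Gamma$. Consequently, a connected set of $M$ that meets $W$ does so in a connected set of $\Gamma$. Also, if two of our sets share a vertex outside $W$, then both meet the same clique. So the sets $R(X)\cap W$ form a bramble in $\Gamma$.

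Use $k$ root paths to cover the apices, and discard the members that contain an apex. Let $V_A=\{v:R_v\cap A\ne\emptyset\}$ and $M'=R(V\setminus V_A)$. Then $|V_A|\le k\Delta^{c+1}$, the set $M'$ avoids $A$, and all remaining members lie in $M'$.

*Choosing paths.* We define a set $O\subseteq W$ of anchors. For each $v_0\notin V_A$ that equals $s$ or has a neighbor in $V_A$, do the following. If $R_{v_0}$ meets $W$, add one vertex of the intersection to $O$. Otherwise, add the neighborhood of the component of $M-W$ that contains $R_{v_0}$. This gives $|O|\le k(1+k\Delta^{c+2})$.

Let $z\in W\cap M'$, and choose $v\notin V_A$ with $z\in R_v$. Follow a root path from $v$ toward $s$, stopping at $s$ or just before the first vertex of $V_A$. The image of this subpath is connected, lies in $M'$, and contains both $z$ and an anchor. Hence there is a path $P_z$ from $z$ to $O$ in $\Gamma[W\cap M']$ whose vertices lie in the image of one root path.

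*Passing to a surface.* Build $\Sigma$ from $\Gamma_0$ as follows. Delete the non-boundary vertices outside $M'$. In each disc, join consecutive boundary vertices and add a center adjacent to all of them. Finally, add a vertex $o$ adjacent to the centers and to the anchors that are present. The resulting Euler genus satisfies $\gamma\le k+2(k+|O|)$.

For a non-boundary vertex $z$ retained from $\Gamma_0$, let $Q_z$ follow $P_z$ to its first boundary vertex and then pass through the center of that disc to $o$. If $P_z$ has no boundary vertex, follow it to its anchor and then step to $o$. Boundary vertices reach $o$ through their centers, and centers reach $o$ directly. Each $Q_z$ contains at most one boundary vertex.

Replace each vortex vertex $z$ by the set $\{x_j:z\in B_j\}$, which is connected in $\Sigma$, and leave the other vertices of $W\cap M'$ unchanged. Adjacent vertices are replaced by touching sets. So the remaining members become a bramble in $\Sigma$, and Lemma 4 gives $2\gamma+3$ paths $Q_z$ that meet all its members.

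For each chosen $Q_z$, add to $S$ the root path that defined $P_z$, if there is one. If $Q_z$ contains a boundary vertex $x_j$, also add $k+1$ root paths whose images cover $B_j$. Now $R(S)$ meets every $R(X)$. We have used at most $k+(2\gamma+3)(k+2)$ root paths, which proves (a).

For (b), start with $S=\emptyset$. While some component of $G-S^+$ has measure at least $\varepsilon$, apply (a) to $\nu$ conditioned on that component, and add the resulting paths to $S$. A component treated later is either disjoint from one treated earlier, or lies inside it and has at most half its measure. So at most $2^{i+1}$ treated components have measure in $(2^{-i-1},2^{-i}]$. Summing over all $i\ge0$ with $2^{-i}\ge\varepsilon$ gives at most $4/\varepsilon$ applications. ◀

### 4.2 Routes and a Forbidden Configuration

Fix a phase $r$ and the current lists. For $x\in V(H)$ and a terminal $u$, fix $w\in\Lambda(u)$ attaining the minimum in $\hat\sigma(x,u)$. The *route* from $x$ to $u$ is a walk in two parts. Its *trunk* is a fixed shortest path in $H$ from $x$ to $w$, and its *tail* is a fixed shortest path in $G$ from $w$ to $u$. The route has slack $\hat\sigma(x,u)$, and every trunk vertex $z$ satisfies $\hat\sigma(z,u)\le\hat\sigma(x,u)$.

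▶ **Lemma 6.** *Suppose that $\hat\sigma(x,u)\le K$, and let $z$ lie on the route from $x$ to $u$.*

*(a) We have $\ell(z)\ge\ell(x)-K/2$ and $\delta(z,u)\le K+r-\ell(z)$. If $\ell(z)<r-K$, then $z$ lies on the trunk.*

*(b) If $\delta(y,z)\le3c$ and $\delta(y,u)>3K$, then $y\in V(H)$ and $\hat\sigma(y,u)\le\hat\sigma(x,u)+2\delta(y,z)$.*

**Proof.** Each upward step has slack two, and $\sigma(z,u)\le K$. The tail has length at most $K$ and ends at depth $r$. These facts give (a).

In (b), we have $\delta(z,u)>3K-3c\ge2K$, so (a) gives $\ell(z)<r-K$. Thus $z$ lies on the trunk. Moreover, a shortest path from $y$ to $z$ stays at depths less than $r$, so it lies in $H$. Now apply (1). ◀

▶ **Lemma 7.** *There are no connected sets $Y_i\subseteq V$, for $0\le i<h$, and $J_{ij}\subseteq V$, for $0\le i<j<h$, with all of the following properties.*

*(i) $J_{ij}$ meets both $Y_i$ and $Y_j$.*

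*(ii) $Y_l$ is at distance more than $c$ from $Y_i$ when $l\ne i$, and from $J_{ij}$ when $l\notin\{i,j\}$.*

*(iii) The sets $J_{ij}\setminus(Y_i\cup Y_j)$ are at pairwise distance more than $c$.*

**Proof.** Suppose such sets exist. The sets $R(Y_i)$ are connected and disjoint. Within $R(J_{ij})$, take a shortest path from $R(Y_i)$ to $R(Y_j)$. Its interior avoids every $R(Y_l)$ and lies in $R(J_{ij}\setminus(Y_i\cup Y_j))$. By (iii), the interiors of these paths are pairwise disjoint. So $M$ has a $K_h$ minor, a contradiction. ◀

### 4.3 Covering the Pairs at One Terminal

Let $S$ be a nonempty union of root paths. A terminal is *exposed* if it is within distance $3K$ of $S$. Two terminals $u,v$ are *tied* if
$$|\hat\sigma(y,u)-\hat\sigma(y,v)|\le2$$
for every $y\in S\cap V(H)$ at which at least one of the two estimates is at most $K$.

Fix an unexposed terminal $v$. Let $U$ consist of the unexposed terminals $u$ such that $\{u,v\}$ is open, $u$ and $v$ are tied, and they lie in different components of $G-S^+$. We show that a number of tests independent of $n$ covers all pairs $\{u,v\}$ with $u\in U$. We may assume that $U\neq\emptyset$.

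For $0\le j<h$, let $y_j$ be a deepest vertex of $S\cap V(H)$ with $\hat\sigma(y_j,v)\le j\kappa$. Such a vertex exists because $\hat\sigma(s,v)=0$. The depths $\ell(y_j)$ are nondecreasing in $j$. Since the members of $U$ are tied to $v$,
$$\hat\sigma(y_j,u)\le j\kappa+2\le K\qquad\text{for all }u\in U.\tag{2}$$

▶ **Lemma 8.** *Let $u\in U$, $0\le j\le h-2$ and $x\in V(H)$. If $\hat\sigma(x,u)\le j\kappa+10c$ and $\ell(x)>\ell(y_{j+1})+K$, then $(x,v)$ covers $\{u,v\}$.*

**Proof.** Suppose not. Then $\hat\sigma(x,v)\le\hat\sigma(x,u)+2\le j\kappa+12c\le K$. The routes from $x$ to $u$ and to $v$ together connect $u$ to $v$. One of them therefore passes within distance $c$ of some $y\in S$. Both terminals are unexposed, so Lemma 6(b) applies, and $y\in V(H)$.

If it is the route to $v$, then $\hat\sigma(y,v)\le j\kappa+14c$. If it is the route to $u$, then $\hat\sigma(y,u)\le j\kappa+12c$, and the tie gives the same bound on $\hat\sigma(y,v)$. In both cases $\hat\sigma(y,v)\le(j+1)\kappa$, so $\ell(y)\le\ell(y_{j+1})$. However, Lemma 6(a) gives $\ell(y)\ge\ell(x)-K/2-c>\ell(y_{j+1})$, a contradiction. ◀

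A *candidate* is a pair $(j,x)$ with $0\le j\le h-2$, $x\in V(H)$ and $\ell(x)\ge\ell(y_{j+1})-K/2$. It *serves* $u\in U$ if $\hat\sigma(x,u)\le j\kappa+8c$. Put $\varepsilon=1/(20h^8b)$.

▶ **Lemma 9.** *For every probability measure $\mu$ on $U$, some candidate serves a set of measure at least $\varepsilon$.*

**Proof.** Suppose not. Since the candidate $(0,u)$ serves $u$, each single terminal has measure less than $\varepsilon$. Write $\rho_j(u)$ for the route from $y_j$ to $u$, and call $j$ its *index*.

*Routes with different indices are usually far apart.* Fix $j<j'$ and $u'\in U$. We claim that
$$\mu\{u:\ \delta(\rho_j(u),\rho_{j'}(u'))\le3c\}\le2b\varepsilon.\tag{3}$$
Let $z\in\rho_j(u)$ and $y\in\rho_{j'}(u')$ satisfy $\delta(y,z)\le3c$. If $\ell(y)\ge r-3K$, then Lemma 6(a) gives
$$\delta(u,u')\le(4K+3c)+3c+4K\le9K.$$
Such terminals $u$ have total measure at most $b\varepsilon$.

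Otherwise, $y$ lies on the trunk of $\rho_{j'}(u')$ and $\delta(y,u)>3K$. By (2) and Lemma 6(b),
$$\hat\sigma(y,u)\le j\kappa+2+6c\le j\kappa+8c.$$
Removing the steps of positive slack splits that trunk into at most $K+1$ descending paths. Let $x$ be the first vertex of the one that contains $y$. Then $\sigma_H(x,y)=0$, so $\hat\sigma(x,u)\le j\kappa+8c$ by (1). Also, $\ell(x)\ge\ell(y_{j'})-K/2\ge\ell(y_{j+1})-K/2$. Thus $u$ is served by one of at most $K+1$ candidates that do not depend on $u$. As $K+1\le b$, this proves (3).

*Sampling.* Let $m=2h^3$. Draw the following terminals independently from $\mu$.

- For each index $i$, draw $m$ terminals, and take the routes to them from $y_i$. These are the *auxiliary* routes, and $T_i$ is their union.
- For each $i<j$, draw one terminal $u_{ij}$, and take the two *main* routes $\rho_i(u_{ij})$ and $\rho_j(u_{ij})$.

There are at most $3h^4$ routes. By (3) and a union bound, the following fails with probability at most $9h^8b\varepsilon<1/2$.

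**(A)** Any two routes that have different indices and come from different draws are at distance more than $3c$.

For a main route $\rho$ of index $i$, let $z_\rho$ be its last position within distance $c$ of $T_i$. This exists because $\rho$ starts in $T_i$. Let $\rho'$ be another main route of index $i$. Conditioned on $\rho$, the route $\rho'$ and the $m$ auxiliary routes of index $i$ are independent and identically distributed. Each of them determines the last position of $\rho$ that is within distance $c$ of it. By symmetry, the position determined by $\rho'$ is strictly the latest with probability at most $1/(m+1)$. There are fewer than $h^3$ ordered pairs $(\rho,\rho')$, so the following also fails with probability less than $1/2$.

**(B)** No position after $z_\rho$ on a main route $\rho$ is within distance $c$ of another main route of the same index.

*The contradiction.* Fix an outcome that satisfies (A) and (B). Form $Y_i$ from $T_i$ by adding, for each main route $\rho$ of index $i$, a shortest path from $z_\rho$ to $T_i$. Then $Y_i$ is connected and lies in $T_i^+$. Let $J_{ij}$ consist of the two main routes $\rho$ to $u_{ij}$, each taken from $z_\rho$ onward. This set is connected through $u_{ij}$.

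Property (i) of Lemma 7 holds by construction. Property (ii) follows from (A) and $Y_i\subseteq T_i^+$. For (iii), every vertex of $J_{ij}\setminus(Y_i\cup Y_j)$ occurs after $z_\rho$ on one of its two routes $\rho$. It is at distance more than $c$ from the main routes of every other draw, by (A) for routes of a different index and by (B) for routes of the same index. This contradicts Lemma 7. ◀

A second use of separators turns this fractional statement into a cover of all of $U$.

▶ **Lemma 10.** *At most $32gKb/\varepsilon$ tests cover all pairs $\{u,v\}$ with $u\in U$.*

**Proof.** By Lemma 9 and the minimax theorem, there is a distribution on candidates $(j,x)$ under which each $u\in U$ is served with probability at least $\varepsilon$. Let $\nu$ be the resulting distribution of $x$. Lemma 5(b) gives a union $S'$ of at most $4g/\varepsilon$ root paths such that each component of $G-(S')^+$ has $\nu$-measure less than $\varepsilon$.

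For each of these root paths $P$ and each $j\le h-2$, let $p_j$ be the first vertex of $P$ with depth at least $\ell(y_{j+1})-2K$, if there is one. We take the tests $(x,v)$ in which

- $x$ is a terminal within distance $3K$ of $P$; or
- $x\in V(H)$ is within distance $6K$ of some $p_j$.

Only $6K+1$ vertices of $P$ can be within distance $3K$ of a terminal. So each path contributes at most $(6K+1+h)b\le8Kb$ tests.

Let $u\in U$. Take the union of the routes from $x$ to $u$, over all candidates $(j,x)$ that serve $u$. This set is connected and has $\nu$-measure at least $\varepsilon$. Hence the route of one such candidate $(j,x)$ passes within distance $c$ of a vertex $y$ on one of the paths $P$.

If $\delta(y,u)\le3K$, we have taken the test $(u,v)$, which covers $\{u,v\}$. Otherwise, Lemma 6 gives
$$\hat\sigma(y,u)\le j\kappa+10c\qquad\text{and}\qquad\ell(y)\ge\ell(x)-K/2-c\ge\ell(y_{j+1})-2K.$$
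Thus $p_j$ exists and is $y$ or precedes it on $P$. By (1), $\hat\sigma(p_j,u)\le j\kappa+10c\le K$.

Consider the route from $p_j$ to $u$. If its trunk has fewer than $5K$ edges, then $\delta(p_j,u)\le6K$, and again we have taken $(u,v)$. Otherwise, let $x'$ be the vertex reached after $5K$ edges. The slack so far is at most $K$, so
$$\ell(x')\ge\ell(p_j)+4K>\ell(y_{j+1})+K.$$
Also, $\hat\sigma(x',u)\le j\kappa+10c$. We have taken the test $(x',v)$, and it covers $\{u,v\}$ by Lemma 8. ◀

### 4.4 Covering All Open Pairs

**Proof of Lemma 3.** We recursively cover the open pairs within a set $X\subseteq L_r$, starting with $X=L_r$. If $|X|\le1$, there is nothing to do. Otherwise, apply Lemma 5(a) to the uniform measure on $X$, obtaining a union $S$ of at most $g$ root paths. For each $v\in X$, we take three groups of tests.

First, take $(u,v)$ for every exposed terminal $u$. These are at most $g(6K+1)b$ tests. Over all $v\in X$, they cover every open pair in $X$ with an exposed member.

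Second, for each of the root paths and each integer $0\le t\le K$, take $(y',v)$, where $y'$ is the first vertex of the path in $V(H)$ with $\hat\sigma(y',v)\ge t+3$, if there is one. These are at most $g(K+1)$ tests. Suppose that $u,v\in X$ are not tied. After exchanging their names if necessary, some $y\in S\cap V(H)$ has $t=\hat\sigma(y,u)\le K$ and $\hat\sigma(y,v)\ge t+3$. The vertex $y'$ chosen for $t$ on a path containing $y$ is $y$ or precedes it. So $\hat\sigma(y',u)\le t$ by (1), and $(y',v)$ covers $\{u,v\}$.

Third, if $v$ is unexposed, take the tests of Lemma 10.

Every open pair in $X$ that is still uncovered lies within one component of $G-S^+$. We recurse on the intersections of $X$ with these components. They are disjoint and have size at most $|X|/2$, so each terminal takes part in at most $\log_2n$ levels. At each level it receives
$$O(gKb/\varepsilon)=O(gKh^8b^2)\le C_h\Delta^{O(ch)}$$
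tests. ◀

## 5 Applications

▶ **Corollary 11.** *For fixed $\Delta$ and fixed values of the other parameters below, the connected graphs of maximum degree at most $\Delta$ in each of the following classes can be learned deterministically with $O(n\log n)$ distance queries.*

1. *Graphs that can be drawn in the plane, or on a fixed surface, so that whenever two edges cross, their endpoints are pairwise within distance $c$ in the graph.*
2. *String graphs, and in particular disk graphs.*
3. *Graphs of treelength at most $c$.*
4. *Graphs $G$ for which there are a $K_h$-minor-free graph $M$ and a function $\varphi:V\to V(M)$ with*
$$\delta(u,v)/q-q\le\delta_M(\varphi(u),\varphi(v))\le q\,\delta(u,v)+q\qquad\text{for all }u,v\in V,$$
*where $q$ is a positive integer. This includes all graphs $q$-quasi-isometric to a $K_h$-minor-free graph.*

**Proof.** By Theorem 2, it suffices to give a map in each case.

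For (1), obtain $M$ by placing a vertex at every crossing. It embeds in the surface, so it excludes a fixed clique minor. Let $R_v$ contain all vertices of $M$ on the edges incident with $v$. Adjacent vertices have overlapping regions, and overlapping regions belong to vertices within distance $\max(c,2)$.

For (2), string graphs are the intersection graphs of connected sets in planar graphs [16], so they have $(5,1)$-maps.

For (3), take a tree decomposition in which any two vertices of a bag are within distance $c$ in $G$. Let $M$ be its tree, and let $R_v$ be the set of bags that contain $v$. This is a $(3,c)$-map.

For (4), let $R_v$ be the ball of radius $q$ around $\varphi(v)$ in $M$. Two such balls meet exactly when their centers are within distance $2q$. This gives an $(h,3q^2)$-map. ◀

Every tree has a $(3,1)$-map. The lower bound of [4] therefore shows that, for all fixed $h\ge3$, $c\ge1$ and $\Delta\ge3$, the deterministic and randomized query complexities of learning graphs of maximum degree at most $\Delta$ with $(h,c)$-maps are both $\Theta(n\log n)$.

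## 6 Comparison with the Cluster Degree Bound and Future Work

### 6.1 The Cluster Degree Can Be Large

Theorem 2 cannot be obtained by bounding $d_{\max}$. The following example does not contradict the measurements in [2], but it shows that planarity and bounded degree alone do not explain them.

▶ **Proposition 12.** *There are arbitrarily large trees of maximum degree three on which the algorithm of [2] has $d_{\max}=\Omega(\sqrt{n/\log n})$ with probability at least $1/4$.*

**Proof.** Take a complete binary tree of height $q$ with $k=2^q$ leaves, and measure depths from its root. Attach to each leaf a path of $100kq$ new vertices, called a *leg*. Then $k=\Theta(\sqrt{n/\log n})$.

The algorithm of [2] inserts uniformly random centers until all cells have constant size, so for large $q$ it inserts more than $k$ of them. Consider the first $k$ centers. The fractions of vertices at depths at most $50q$ and at most $55q$ are $(0.49+o(1))/k$ and $(0.54+o(1))/k$. So, with probability tending to $0.49e^{-0.54}>0.28$, one center $a$ has depth at most $50q$ and all others have depth more than $55q$. With probability tending to one, $(1-1/e+o(1))k$ legs contain a center. Suppose that both events occur.

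Each vertex of the binary tree is within distance $51q$ of $a$, and at distance more than $54q$ from every other center. Let $a'$ be the highest center on a leg that does not contain $a$. Then every vertex on the path from $a$ to $a'$ has all its nearest centers in $\{a,a'\}$.

By the proof of [2, Theorem 1], each edge lies in the cell of a center nearest to that edge. So every edge of this path lies in the cell of $a$ or the cell of $a'$. The first edge lies in the former and the last edge in the latter, so the two cells share a vertex. The cell of $a$ therefore has at least $k/2$ neighbors. ◀

On this event, $d_{\max}^2n\log n=\Omega(n^2)$, whereas our algorithm always uses $O(n\log n)$ queries on these trees.

### 6.2 Combining the Two Algorithms

The bound of [2] also applies to graphs that have no map with small parameters. The two guarantees can be combined without knowing $h$, $c$ or $\Delta$.

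Give the odd-numbered queries to the algorithm of [2]. For each $K\ge1$, give RECONSTRUCT$(V,K)$ the queries whose numbers are divisible by $2^K$ but not by $2^{K+1}$. Stop as soon as one run finishes. By Theorem 1 and its counterpart in [2], the output is correct. On every graph, this uses at most twice as many queries as the algorithm of [2]. On bounded-degree graphs with an $(h,c)$-map for fixed $h$ and $c$, it uses $O(n\log n)$ queries in the worst case.

### 6.3 Limitations and Open Problems

Our constants are far too large for practice, and we report no experiments. Line 3 of Algorithm 3 solves a set cover instance exactly, which may take exponential time. Using the greedy algorithm there gives polynomial running time and $O(n\log^2n)$ queries for fixed $h$, $c$ and $\Delta$.

Our proof also needs overpasses to be local. It does not cover all drawings with a bounded number of crossings per edge, since two crossing edges may then be far apart in the graph. We leave open whether $O(n\log n)$ queries suffice for bounded-degree graphs of that kind.

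## 7 Conclusions

For connected, unweighted graphs of bounded degree that have an $(h,c)$-map with fixed parameters, exact learning takes $\Theta(n\log n)$ distance queries. The upper bound is deterministic and does not involve the cluster degree. In particular, a bounded-degree road network with any number of local overpasses can be learned within a constant factor of the number of queries needed for trees.
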